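# Large facets of T-space and the corner polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory and Johnson measure the size of a facet of T-space by its merit index. We determine how much is lost by using only the facets of merit at least $\mu$. For one rational row with $n$ non-basic integer variables and continuous variables of both signs, the worst-case loss is a factor of order $1+n/\log(2/\mu)$, uniformly for $\mu$ bounded away from 1. Facets of exponentially small merit are therefore needed even for a constant-factor approximation. On the other hand, two-slope facets of merit at least $\exp(-O(n\log n))$ describe the corner polyhedron of such a row exactly, whatever its denominators. If the row has no continuous variables, every threshold $\mu<1$ gives an exact description.

## Background, earlier work, and the results of this paper

The facets of the group problem Mod 1 [1, 2] supply infinitely many cutting planes for a single tableau row. To help choose among them, Gomory and Johnson [3] introduced the merit index, which measures the set of pairs on which a facet is additive. They supported it with the shooting experiments of [4]. Among their closing challenges [3, Sections 6.3, 6.5–6.7] they ask what the small facets say about the limits of cutting planes. They also suggest working only with highly ranked facets, raise the effect of steep slopes on the continuous variables, and propose approximating the whole corner polyhedron.

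These challenges lead to one question: how well do the large facets, all taken together, approximate the corner polyhedron?

The merit index can be computed by software [5], and other measures of a single cut have been optimized [6]. We know of no earlier bound, in either direction, on the strength of the cuts above a merit threshold. We use the worst-case ratio of Goemans [7]. It was applied to intersection cuts in [8], and in [9], where cuts are ranked by the number of sides of a lattice-free polyhedron. The closest result on exact descriptions is due to Köppe and Zhou [11], who build on [10]. They extend every facet of a finite cyclic group problem to a two-slope facet of T-space. We obtain such extensions, with continuous variables present, whose merit is bounded below in terms of the number of variables alone.

In Section 1 we state the two main theorems. In Section 2 we give the lower bound, using one row that works for every threshold.

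In Section 3 we prepare the tools for the upper bounds. In Section 4 we construct three-slope facets of merit near 1, and in Section 5 two-slope facets that trade merit for strength. Together they show that the lower bound has the right order for thresholds bounded away from 1.

In Section 6 we obtain the exact description. It rests on a lemma about boxes of paths, which is proved in the Appendix. Section 7 lists what remains open.

## 1. Cuts, merit, and the gap

### 1.1. One row and its cuts

Let $G=\mathbb R/\mathbb Z$, and let $H_q$ be its subgroup of order $q$. We write $|A|$ for the measure of $A\subseteq G$, $\#A$ for cardinality, $\{x\}$ for the fractional part, and $\|x\|$ for the distance to the nearest integer. The complex number of modulus 1 whose argument is $x$ full turns is $\mathbf e(x)$. Thus
$$4\|x\|\le|\mathbf e(x)-1|\le 7\|x\|.$$

A *row* is given by rational elements $u_1,\dots,u_n$ and $f\ne0$ of $G$. It is the condition
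$$\sum_i u_it_i+y^+-y^-=f \pmod 1,\qquad t\in\mathbb Z^n_+,\quad y^+,y^-\ge0. \tag{1}$$
Here $y^+$ and $y^-$ collect the continuous terms of each sign. Put $m=n+2$ and $z=(t,y^+,y^-)$. The convex hull $P$ of the solutions is the corner polyhedron of the row. It is a rational polyhedron whose recession cone is $\mathbb R^m_+$. Hence it is defined by $z\ge0$ and finitely many *nontrivial facets* $c\cdot z\ge1$ with $c\ge0$.

As in [3], our functions $\pi$ are continuous with bounded slopes. A function $\pi:G\to\mathbb R_+$ is *minimal* exactly when $\pi(0)=0$, $\pi$ is subadditive, and $\pi(x)+\pi(f-x)=1$ for all $x$. It gives the cut $\hat\pi\cdot z\ge1$, valid for $P$, where
$$\hat\pi=(\pi(u_1),\dots,\pi(u_n),s^+,s^-),\qquad s^\pm=\lim_{h\downarrow0}\pi(\pm h)/h .$$
By subadditivity, $\pi(x\pm h)\le\pi(x)+s^\pm h$ for $h\ge0$.

Let $E(\pi)$ be the set of pairs with $\pi(x_1)+\pi(x_2)=\pi(x_1+x_2)$. By symmetry these are the pairs that give equality in
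$$\pi(x_1)+\pi(x_2)+\pi(f-x_1-x_2)\ge1. \tag{2}$$
The *merit index* $MI(\pi)$ is twice the area of $E(\pi)$.

### 1.2. Facts about facets

Facets of T-space are minimal. We need three further facts from [2, 3]; see also [13].

*Facet Theorem.* A minimal $\pi$ is a facet if it is the only minimal $\pi^*$ with $E(\pi)\subseteq E(\pi^*)$.

*Two Slope Theorem.* A minimal piecewise linear function with two slopes is a facet.

*Interval Lemma.* Let $U$ and $V$ be closed intervals of positive length. If $\pi(x)+\pi(x')=\pi(x+x')$ on $U\times V$, then $\pi$ is affine on each of $U$, $V$ and $U+V$, with one common slope.

### 1.3. The main theorems

For $0<\mu<1$, let $P_\mu$ be the set of $z\ge0$ that satisfy the cuts of all facets $\pi$ with $MI(\pi)\ge\mu$. Define the *gap*
$$\gamma(n,\mu)=\sup\ \frac{\min\{c\cdot z:z\in P\}}{\min\{c\cdot z:z\in P_\mu\}} .$$
The supremum is over all rows with $n$ integer variables and all positive rational objectives $c$. Since $P\subseteq P_\mu$, we have $\gamma\ge1$.

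**Theorem 1.** *Merit Gap Theorem: There are absolute constants $C_0,C_1>0$ such that, for all $n\ge0$ and $0<\mu<1$,*
$$C_0\Big(1+\frac{n}{\ln(2/\mu)}\Big)\ \le\ \gamma(n,\mu)\ \le\ \frac{C_1}{(1-\mu)^2}\Big(1+\frac{n}{\ln(2/\mu)}\Big).$$

**Theorem 2.** *Exactness Theorem: There is an absolute constant $C_2$ such that, for every row (1), every nontrivial facet of $P$ is the cut of a two-slope facet with merit at least $m^{-C_2m}$. Hence $P_\mu=P$ whenever $\mu\le m^{-C_2m}$.*

So every fixed threshold, whether $0.99$ or $10^{-100}$, loses a factor of order $n$ in the worst case. The loss stays bounded as $n$ grows only if the threshold falls exponentially. None of the bounds depends on the denominators of the row.

## 2. A row that defeats the large facets

A function of large merit is at most $1/3$ on a large set. We choose columns so that a few of them, added to two points of any large set, can reach $f$. Random columns do this, as in the Alon–Roichman theorem [14]. The argument applies to all minimal functions.

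**Theorem 3.** *Lower Bound Theorem: For each $n\ge400$ there are a row and a positive integer objective $c$ whose minimum over $P$ exceeds $n/400$, with the following property. For every $0<\mu<1$, some $z\ge0$ with $c\cdot z\le120\ln(6/\mu)$ satisfies the cuts of all minimal functions of merit at least $\mu$.*

*Proof.* (A) *The columns.* Let $q=\lfloor\exp(n/32)/4\rfloor$. Draw $u_1,\dots,u_n$ independently and uniformly from $H_q$. For $j\not\equiv0\pmod q$, each $\mathbf e(ju_i)$ has mean zero. By Hoeffding's inequality, the real part of $\sum_i\mathbf e(ju_i)$ exceeds $n/4$ in absolute value with probability at most $2\exp(-n/32)$. The same holds for the imaginary part.

We can therefore fix the $u_i$ so that all $q-1$ sums have modulus at most $3n/8$. It follows that
$$\Big|\frac1{\#I}\sum_{i\in I}\mathbf e(ju_i)\Big|\le\frac47\qquad\text{whenever } \#I\ge\frac{7n}8 \text{ and } j\not\equiv0. \tag{3}$$

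(B) *The right-hand side.* Take $c\cdot z=\sum_it_i+q(y^++y^-)$. If $f\in H_q$, then $y^+-y^-$ is a multiple of $1/q$ in every solution of (1). A solution of cost at most $n/400$ thus expresses $f$ as a sum of at most $n/400$ terms from $u_1,\dots,u_n,\pm1/q$. The number of such sums is at most
$$400^{n/400}\Big(\sum_{a\ge0}400^{-a}\Big)^{n+2}<\exp(n/50)<q .$$
Choose an $f\in H_q$ that is not one of them.

(C) *The point.* Let $k$ be the least integer with $(4/7)^k<\mu/6$, and put
$$t_i=48k/n,\qquad y^+=y^-=6/q .$$
Then $c\cdot z=48k+12\le120\ln(6/\mu)$.

Suppose that a minimal $\pi$ with $MI(\pi)\ge\mu$ has $\hat\pi\cdot z<1$. Then $s^\pm<q/6$, and the average of the $\pi(u_i)$ is less than $1/(48k)$. So the set $I=\{i:\pi(u_i)\le1/(6k)\}$ has at least $7n/8$ elements.

When equality holds in (2), one of the three terms is at most $1/3$. Hence $\{x:\pi(x)\le1/3\}$ has measure at least $\mu/6$. Moving to the nearest point of $H_q$ raises $\pi$ by less than $1/12$. Therefore
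$$B=\{x\in H_q:\pi(x)<5/12\}$$
has at least $\mu q/6$ elements.

Choose $b,b'\in B$ and $i_1,\dots,i_k\in I$ independently and uniformly, and let $W=b+b'+u_{i_1}+\dots+u_{i_k}$. Subadditivity gives $\pi(W)<5/6+1/6=1$, so $W$ is never $f$. But Fourier inversion, (3) and Parseval's identity give
$$q\Pr(W=f)\ \ge\ 1-\Big(\frac47\Big)^k\sum_{j=1}^{q-1}|\mathbb E\,\mathbf e(jb)|^2\ \ge\ 1-\Big(\frac47\Big)^k\frac q{\#B}\ >\ 0 .$$
This is a contradiction. ∎

Thus $\gamma(n,\mu)\ge n/(48000\ln(6/\mu))$, a bound that is trivial for $n<400$. Together with $\gamma\ge1$, this proves the left inequality of Theorem 1.

## 3. Tools for building large facets

### 3.1. Costs and balls

A *valid cost vector* is a positive rational $c=(c_1,\dots,c_n,c^+,c^-)$ with $c\cdot z\ge1$ on $P$. To prove $\gamma(n,\mu)\le\alpha$, it suffices to show that $c\cdot z\ge1/\alpha$ for all valid cost vectors $c$ and all $z\in P_\mu$.

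A *path to $x$* is a solution of (1) with $x$ in place of $f$. Let $d(x)$ be the least cost of a path to $x$, and let $D(r)=\{x:d(x)\le r\}$. Then $d$ is subadditive and $d(f)\ge1$. Each ball $D(r)$ is a finite union of closed intervals.

When $H_q$ contains all the $u_i$, a cheapest path to a point of $H_q$ has $qy^\pm$ integer. It is then an integer combination of the $m$ *discrete columns*
$$u_1,\dots,u_n,\ 1/q,\ -1/q,\qquad\text{with costs}\qquad c_1,\dots,c_n,\ c^+/q,\ c^-/q. \tag{4}$$

**Lemma 1.** *Doubling Lemma: $|D(2r)|\le8^m|D(r)|$ for every $r>0$.*

*Proof.* For an integer variable put $L_i=\lfloor r/(mc_i)\rfloor+1$. For a continuous variable put $L_i=r/(mc^\pm)$. Given a path $z$ of cost at most $2r$, write $z_i=k_iL_i+z_i'$ with $k_i$ integer and $0\le z_i'<L_i$. Then $z'$ costs at most $r$, and $\sum k_i\le2m$. There are $\binom{3m}{m}\le8^m$ possible vectors $(k_i)$, so that many translates of $D(r)$ cover $D(2r)$. ∎

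### 3.2. Completion lemma

The next lemma is a form of the extension theorem of Köppe and Zhou [11], with the slopes prescribed. We give a short proof in the cylindrical space of [3]. It borrows the standard argument that a maximal numerical semigroup omitting a given odd number is symmetric [15].

**Lemma 2.** *Completion Lemma: For every row and valid cost vector $c$ there is a two-slope facet $\pi$ with $s^\pm=c^\pm$ and $\pi(u_i)\le c_i$ for all $i$.*

*Proof.* Put $R=(f,1)$, $w_1=(1/c^+,1)/N$ and $w_2=(-1/c^-,1)/N$. Choose the integer $N>2$ so that $(1,0)$, $R$ and all $(u_i,c_i)$ have even integer coordinates in the basis $w_1,w_2$. Let $\Lambda$ be the subgroup of the cylinder $G\times\mathbb R$ generated by $w_1,w_2$. The point $F=R-w_1-w_2$ has positive height. Its coordinates are odd, so $F\notin2\Lambda$.

The monoid generated by $w_1,w_2$ and the $(u_i,c_i)$ omits $F$. Otherwise there would be a path to $f$ of cost 1 with both $y^+$ and $y^-$ positive, and cancelling would make it cheaper. Enlarge this monoid to a monoid $\Sigma\subset\Lambda$ that is maximal subject to two conditions: it omits $F$, and its nonzero elements have positive height.

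For each $p\in\Lambda$, exactly one of $p$ and $F-p$ lies in $\Sigma$. They cannot both lie in it. If neither does, we may assume that $p$ has at least half the height of $F$. By maximality $F=p'+kp$ with $p'\in\Sigma$ and $k\ge2$. Comparing heights gives $F=2p$, which is impossible.

Let $K$ be the real cone generated by $w_1,w_2$. The set $\Sigma+K$ is the region on or above the graph of a continuous piecewise linear function $\pi\ge0$ with slopes $c^+$ and $-c^-$. We have $\pi(0)=0$ and $\pi(u_i)\le c_i$. The region is closed under addition, so $\pi$ is subadditive.

The cells $p+[0,1]w_1+[0,1]w_2$, $p\in\Lambda$, tile the cylinder, and $\Sigma+K$ is the union of those with $p\in\Sigma$. The reflection $X\mapsto R-X$ takes the cell of $p$ to the cell of $F-p$. It therefore exchanges the regions above and below the graph, and so preserves the graph. This is the symmetry condition. The Two Slope Theorem now applies. ∎

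For this facet, $\pi(x)$ is at most the cost of any path to $x$. We will force equalities in (2) by adding columns to the row before completing.

### 3.3. Smoothing lemma

We also need characters that are nearly constant on a given box of paths. The Fourier argument below follows the pattern of the transference theorems of the geometry of numbers [16].

**Lemma 3.** *Smoothing Lemma: Let $v_1,\dots,v_m\in H_q$, let $b_1,\dots,b_m$ be positive integers, and let $A=\{\sum z_iv_i: z_i\in\mathbb Z,\ 0\le z_i<b_i\}$. There is a random residue $j$ modulo $q$ such that*

*(a) $\mathbb E\|jv_i\|\le1/b_i$ for every $i$;*

*(b) $\Pr(j=0)\le\#A/q$;*

*(c) $\mathbb E\,\mathbf e(jx)=0$ for every $x\in H_q$ with $A\cap(A+x)=\emptyset$.*

*Proof.* Put $L_i=\lceil b_i/2\rceil$ and $a_i(k)=\max\{0,L_i-|k-L_i+1|\}$ for $k\in\mathbb Z$. This sequence is supported in $[0,b_i-1]$. Its squares sum to at least $2L_i^3/3$, and its squared successive differences sum to $2L_i$.

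Let $a(z)$ be $\prod_ia_i(z_i)$, scaled to have $\ell_2$ norm 1. For $x\in H_q$, let $\xi(x)$ be the $\ell_2$ norm of $a$ on the set $\{z:\sum z_iv_i=x\}$. Then $\xi$ has norm 1 and is supported in $A$. The triangle inequality on each of these sets gives
$$\sum_x(\xi(x+v_i)-\xi(x))^2\le3/L_i^2\le12/b_i^2. \tag{5}$$

Give $j$ the probability $|\sum_x\xi(x)\mathbf e(jx)|^2/q$. By Parseval's identity these numbers sum to 1, and the left side of (5) equals $\mathbb E|\mathbf e(jv_i)-1|^2$. This is at least $16(\mathbb E\|jv_i\|)^2$, which proves (a). Part (b) is the Cauchy–Schwarz inequality. Part (c) holds because $\mathbb E\,\mathbf e(jx)=\sum_{x'}\xi(x')\xi(x'+x)$. ∎

## 4. Facets of merit near 1

### 4.1. A three-slope family

**Construction 1:** Take integers $M\ge16$ and $j\ge1$ such that $jf\equiv\varphi\pmod1$ with $|\varphi|\le1/(2M)$. Take a two-slope facet $\pi_0$ with $s^+(\pi_0)>2Mj$. Put $\lambda=1+M\varphi\in[1/2,3/2]$ and
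$$\Theta(x)=\min_{v\equiv jx\ (\mathrm{mod}\ 1)}\ \max\{v,\ \lambda\pi_0(x)-(M-1)v\},\qquad \theta=\frac{\Theta}{1+\varphi}. \tag{6}$$

This combines $\pi_0$ with a mixed integer facet in the manner of the projected sequential merge of Dey and Richard [12]. We verify the properties that we need directly.

**Theorem 4.** *Construction 1 Theorem: $\theta$ is a facet, $MI(\theta)\ge1-12/M$, and*
$$\theta(x)\le2\pi_0(x)+2M\|jx\|\qquad\text{for all }x. \tag{7}$$

*Proof.* Taking $|v|=\|jx\|$ in (6) gives (7).

(A) *Minimality.* The maximum in (6) is subadditive in $(x,v)$, so $\Theta$ is subadditive. Put $\rho=\lambda\pi_0/M$, so that $0\le\rho\le3/(2M)$. Let $g$ be the function of period 1 that equals $Y$ for $0\le Y\le1-1/M$ and equals $-(M-1)Y$ for $-1/M\le Y\le0$. Substituting $v=\rho(x)+Y$ gives
$$\Theta(x)=\rho(x)+g(jx-\rho(x)). \tag{8}$$
Thus $\Theta$ is continuous, piecewise linear and nonnegative, with $\Theta(0)=0$. We have
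$$\rho(x)+\rho(f-x)=1/M+\varphi,\qquad g(Y)+g(-1/M-Y)=1-1/M .$$
Hence $\Theta(x)+\Theta(f-x)=1+\varphi$, and $\theta$ is minimal.

(B) *Merit.* Put $w=2/M\le1/8$ and $J=\{x:w\le\{jx\}\le1-w\}$. By (8), $\Theta(x)=\{jx\}$ on $J$. So $E(\theta)$ contains all pairs with
$$\{jx\}\ge w,\qquad\{jx'\}\ge w,\qquad\{jx\}+\{jx'\}\le1-w. \tag{9}$$
Therefore $MI(\theta)\ge(1-3w)^2\ge1-12/M$.

(C) *Uniqueness.* Where (8) uses the first branch of $g$, the function $\Theta$ has slope $j$, and $\Theta(x)\equiv jx\pmod 1$. Elsewhere it has one of the two *steep* slopes
$$S^+=\lambda s^+(\pi_0)-(M-1)j>j,\qquad S^-=-\lambda s^-(\pi_0)-(M-1)j<0 .$$
Since $jx-\rho(x)<0$ for small $x\ne0$, these are the slopes on the two sides of the origin.

Let $\pi^*$ be minimal with $E(\theta)\subseteq E(\pi^*)$. Apply the Interval Lemma with $U=[0,\varepsilon]$ or $U=[-\varepsilon,0]$, and with $V$ and $U+V$ inside a segment of the same slope as $U$. It shows that $\pi^*$ has one slope on all the $S^+$ segments and one slope on all the $S^-$ segments.

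Next use (9), with $U=[w,2w]/j$ and $V=(l+[w,1-3w])/j$ for each residue $l$ modulo $j$. We obtain
$$\pi^*((l+v)/j)=\sigma v+\beta_l\qquad(w\le v\le1-w)$$
with a common $\sigma$. The equalities (9) also give $\beta_l+\beta_{l'}=\beta_{l+l'}$. The residues form a finite group, so every $\beta_l$ is 0. Thus $\pi^*=\sigma\Theta$ on $J$.

Let $x\notin J$ lie on a segment of slope $j$, and put $x_0=1/(2j)\in J$. Either $0\le\Theta(x)<w$ or $1-w<\Theta(x)<1+w$. In the first case $x+x_0\in J$ and $(x,x_0)\in E(\theta)$. In the second case $x-x_0\in J$ and $(x-x_0,x_0)\in E(\theta)$. In both cases $\pi^*(x)=\sigma\Theta(x)$.

So $\pi^*-\sigma\Theta$ vanishes on the segments of slope $j$ and at $0$, $x_0$ and $1$. Let $X_1$ be the vector of the total lengths of the $S^+$ segments and of the $S^-$ segments in $[0,x_0]$. Let $X_2$ be the corresponding vector for $[0,1]$. The two remaining slopes of $\pi^*-\sigma\Theta$ form a vector orthogonal to $X_1$ and $X_2$. Following $\Theta(x)-jx$ over the same intervals gives
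$$(S^+-j,\ S^--j)\cdot X_1=0,\qquad(S^+-j,\ S^--j)\cdot X_2=-j .$$
As $X_1\ne0$, the vectors $X_1,X_2$ are independent. Hence $\pi^*=\sigma\Theta$ everywhere, and $\pi^*(f)=1$ gives $\pi^*=\theta$. By the Facet Theorem, $\theta$ is a facet. ∎

### 4.2. Strength of the family

**Theorem 5.** *High Merit Theorem: For $0<\mu<1$ and $M=\lceil16/(1-\mu)\rceil$, we have $\gamma(n,\mu)\le73M^2m$.*

*Proof.* Fix a valid cost vector $c$ and a point $z=(t,y^+,y^-)\in P_\mu$. For an integer $j$ put
$$N(j)=\sum_it_i\|ju_i\|+|j|(y^++y^-).$$
Choose $q$ so that $H_q$ contains $f$ and all the $u_i$. Apply the Smoothing Lemma to the discrete columns (4), giving a column of cost $a$ the side $b=\lfloor1/(3ma)\rfloor+1$.

Then $A\subseteq D(1/3)$, so $A$ and $f-A$ are disjoint and $\Pr(j=0)\le1/2$. Represent $j$ with $|j|\le q/2$. Part (a) of the lemma gives $\mathbb EN(j)\le3m\,c\cdot z$. So some integer $j_0\ge1$ has $N(j_0)\le6m\,c\cdot z$.

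By Dirichlet's pigeonhole argument there is a multiple $j=lj_0$, with $1\le l\le2M$, such that $\|jf\|\le1/(2M)$. It satisfies $N(j)\le12Mm\,c\cdot z$.

Obtain $\pi_0$ from the Completion Lemma after raising $c^+$ to $c^++2Mj$, and apply Construction 1. The resulting facet has merit at least $\mu$, so $z$ satisfies its cut. By (7),
$$1\le\hat\theta\cdot z\le2\,c\cdot z+6MN(j)\le73M^2m\ c\cdot z.\qquad∎$$

**Corollary 1.** *Pure Integer Corollary: Delete $y^+$ and $y^-$ from (1). For every $\mu<1$, the convex hull of the solutions is described exactly by $t\ge0$ and the cuts of the facets of merit at least $\mu$.*

*Proof.* The hull is the set of $t\ge0$ that satisfy all its valid inequalities $\sum c_it_i\ge1$ with positive rational $c_i$. Take one of these. Let $j$ be a common denominator of $f$ and the $u_i$, and let $M$ be as in Theorem 5.

Setting $c^\pm=3Mj$ gives a valid cost vector for (1), because $y^+-y^-$ is always a multiple of $1/j$. Complete it to $\pi_0$ and apply Construction 1, where now $\varphi=0$. Taking $v=0$ in (6) gives $\theta(u_i)\le\pi_0(u_i)\le c_i$. ∎

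Merit can therefore always be gained by making the slopes steep. The loss in Theorem 3 arises because the continuous variables put a price on those slopes.

## 5. Two-slope facets with planted equalities

For small $\mu$ we reverse the argument of Section 2. We find a large set on which a facet can be given a value near $1/3$. The set is made of random translates of a ball whose radius is chosen where growth is slow, a device familiar from random partitions of metric spaces [17].

**Lemma 4.** *Planting Lemma: Let $c$ be a valid cost vector and let $r\ge1/2$. Suppose that $|D(r+\frac12)|\le1/36$, and put $\kappa=|D(r)|/|D(r+\frac12)|$. Then there is a two-slope facet $\pi$ with $\hat\pi\le c$ and $MI(\pi)\ge2^{-17}\kappa^3$.*

*Proof.* (A) *The set.* Write $A=D(r)$ and $A'=D(r+\frac12)$. Let $\Xi$ be the union of three independent Poisson processes $\Xi_1,\Xi_2,\Xi_3$ on $G$, each of intensity $1/(3|A'|)$. Put
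$$B=(\Xi+A)\setminus\big((f-\Xi-A')\cup(f-A')\big).$$
This is a finite union of intervals. For $b,b'\in B$, possibly equal,
$$d(f-b)>1,\qquad d(f-b-b')>1/2. \tag{10}$$
The first inequality holds because $b\notin f-A'$. If the second failed, then $f-b'\in b+D(1/2)\subseteq\Xi+A'$, contrary to $b'\in B$.

(B) *Triples.* Choose $(x_1,x_2,x_3)$ uniformly among the triples with sum $f$. Put
$$U=\bigcup_{k=1}^3(f-x_k-A'),\qquad V_i=(x_i-A)\setminus U .$$
Each $x_i+x_k$ is uniform on $G$, also when $i=k$. So the nine sets $(x_i-A)\cap(f-x_k-A')$ have expected total measure $9|A||A'|\le|A|/4$. By Markov's inequality, with probability at least $1/2-3/36=5/12$ we have $|V_i|\ge|A|/2$ and $x_i\notin f-A'$ for all three $i$.

Fix such a triple. It lies in $B^3$ if $\Xi$ misses $U$ and each $\Xi_i$ meets $V_i$. These four events are independent. The first has probability at least $\exp(-3)$. Each of the others has probability at least $1-\exp(-\kappa/6)\ge\kappa/7$. We may therefore fix $\Xi$ so that the area $\tau$ of
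$$\{(x_1,x_2):x_1,\ x_2,\ f-x_1-x_2\in B\}$$
satisfies $\tau\ge\frac5{12}\exp(-3)(\kappa/7)^3>2^{-15}\kappa^3$.

(C) *New columns.* For a large integer $q$, define $g^+,g^-,\eta>0$ by
$$g^++g^-=1/q,\qquad c^+g^+=c^-g^-=\eta .$$
Take $q$ so large that $\eta\le1/4$ and $\eta\le c_i$ for all $i$. Let $\Gamma=(\{f\}-g^+)/3+H_q$. Add every point of $B\cap\Gamma$ to the row as an integer column of cost $(1-\eta)/3$.

The enlarged cost vector is valid. To see this, count the new columns in a path to $f$, with multiplicity.

- If there are none, the cost is at least 1 by assumption.
- If there are one or two, the cost is at least 1 by (10), since each costs at least $1/4$.
- If there are four or more, they alone cost at least 1.
- If there are three, they cost $1-\eta$ and their sum lies in $f-g^++H_q$. The rest of the path uses an old column, or has $y^+\ge g^+$, or has $y^-\ge g^-$. In each case it costs at least $\eta$.

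Let $\pi$ be the facet given by the Completion Lemma for the enlarged row.

(D) *Merit.* Suppose that $g^+\ge g^-$. Take $b_1,b_2,b_3\in B\cap\Gamma$ with sum $f-g^+$, and $y_1,y_2,y_3\ge0$ with sum $g^+$. Then
$$\sum_i\pi(b_i+y_i)\le1-\eta+c^+g^+=1,$$
so equality holds in (2). Each triple $(b_1,b_2,b_3)$ thus puts into $E(\pi)$ a triangle of area $(g^+)^2/2\ge1/(8q^2)$. Different triples give disjoint triangles.

Since $B$ is a finite union of intervals, the number of triples is $(\tau+o(1))q^2$ as $q\to\infty$. Hence $MI(\pi)\ge\tau/4-o(1)$, which exceeds $2^{-17}\kappa^3$ for large $q$. If $g^->g^+$, use triples with sum $f+g^-$ and subtract the $y_i$ instead. ∎

**Theorem 6.** *Trade-off Theorem: For every valid cost vector $c$ and integer $k\ge1$ there is a two-slope facet $\pi$ with*
$$\hat\pi\le40k\,c,\qquad MI(\pi)\ge2^{-17-9m/k}.$$

*Proof.* Nonempty compact sets $A,B\subseteq G$ satisfy $|A+B|\ge\min\{1,|A|+|B|\}$ [18]. The 39-fold sum of $D(1/40)$ is compact and omits $f$, so $|D(1/40)|<1/39$.

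Now replace $c$ by $40kc$. In the new costs, $|D(k)|<1/39$. By the Doubling Lemma, the $k$ ratios
$$|D(r)|\,/\,|D(r+\tfrac12)|,\qquad r=\tfrac k2,\ \tfrac{k+1}2,\ \dots,\ k-\tfrac12,$$
have product at least $8^{-m}$. One of them is at least $8^{-m/k}$. Apply the Planting Lemma at that radius. ∎

*Proof of the Merit Gap Theorem.* The lower bound was proved in Section 2. For $\mu>2^{-34}$ the quantity $\ln(2/\mu)$ is bounded, and Theorem 5 gives the upper bound. For $\mu\le2^{-34}$ take $k=\lceil18m/\log_2(1/\mu)\rceil$. The facet of Theorem 6 then has merit at least $\mu$, so
$$\gamma(n,\mu)\le40k\le40+\frac{720(n+2)}{\log_2(1/\mu)}.\qquad∎$$

## 6. An exact description

When $D(1)$ is small, the Planting Lemma loses nothing. When it is large, the equalities must come from the cheapest paths themselves. Gomory [1] showed that an irreducible path $z$ in a group of order $q$ has $\prod(z_i+1)\le q$. We need a bound in the opposite direction, related to Mordell's problem on large lattice-free boxes (see [19]).

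Call $Z\subseteq\mathbb Z_+^m$ a *down-set* if $z\in Z$ implies $z'\in Z$ for all integer $z'$ with $0\le z'\le z$.

**Lemma 5.** *Box Lemma: There is an absolute constant $C_3$ with the following property. Let $m\ge2$ and $v_1,\dots,v_m\in H_q$. Let $Z$ be a down-set on which $z\mapsto\sum z_iv_i$ is one-to-one, with $\#Z\ge512^{-m}q$. Then some $z\in Z$ has $\prod(z_i+1)\ge m^{-C_3m}q$.*

The proof is in the Appendix.

*Proof of the Exactness Theorem.* Let $c\cdot z\ge1$ define a nontrivial facet of $P$. This facet contains a point with all coordinates positive, so a valid cut with $\hat\pi\le c$ has $\hat\pi=c$. It is therefore enough to obtain $\hat\pi\le c$.

Either continuous variable alone can solve (1), so $c^\pm>0$. Let $h$ be the order of the subgroup generated by the columns of cost zero. Delete these columns, multiply $f$ and the other $u_i$ by $h$, and divide $c^\pm$ by $h$. We get a valid cost vector for the new row, since a solution of the new row gives a solution of the old one at the same cost. If $\pi$ serves for the new row, then $\pi(hx)$ serves for the old one and has the same merit. So we may assume that $c$ is a valid cost vector.

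*Case 1: $|D(1)|\le1/36$.* Apply the Planting Lemma with $r=1/2$. By the Doubling Lemma, the merit is at least $2^{-17-9m}$.

*Case 2: $|D(1)|>1/36$.* The Doubling Lemma gives $|D(1/4)|>64^{-m}/36>512^{-m}$. Let $q$ be a common denominator of the row, so large that $H_q\cap D(1/4)$ has at least $512^{-m}q$ points.

For each of these points take a cheapest path in the discrete columns (4), breaking ties lexicographically. This ordering of paths is preserved by addition, so the chosen paths form a down-set $Z$. The Box Lemma gives $z\in Z$ with
$$\prod_i(z_i+1)\ge\varepsilon q,\qquad\varepsilon=m^{-C_3m}.$$

The first $n$ coordinates of $z$, which we call $t$, are bounded independently of $q$. A cheapest path does not use both $1/q$ and $-1/q$. So for large $q$ it uses exactly one of them. Say it uses $1/q$, in total length $y>0$; the other case is the mirror image. Then
$$y\prod_i(t_i+1)\ge\varepsilon/2 .$$

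Let $x^*$ be the endpoint of this path. Add the column $f-x^*$ with cost $1-d(x^*)\ge3/4$. Validity is preserved: a path to $f$ with one copy must also reach $x^*$, and two copies cost more than 1. Let $\pi$ be given by the Completion Lemma.

Our path, together with the new column, reaches $f$ at cost exactly 1. Splitting it into three parts therefore gives equality in (2). So $E(\pi)$ contains
$$\Big(\sum_it_i'u_i+y',\ \sum_it_i''u_i+y''\Big)$$
whenever $t',t''\in\mathbb Z^n_+$, $y',y''\ge0$, $t'+t''\le t$ and $y'+y''\le y$.

Each pair $(t',t'')$ contributes a triangle of area $y^2/2$. The arcs $\sum t_i'u_i+[0,y]$, for $t'\le t$, have endpoints in $H_q$ and share no point of $H_q$, because distinct paths in $Z$ have distinct endpoints. Hence the triangles are disjoint, and
$$MI(\pi)\ge y^2\prod_i\binom{t_i+2}{2}\ge2^{-n}(\varepsilon/2)^2 .$$

In both cases the merit is at least $m^{-C_2m}$ for a suitable absolute constant $C_2$. ∎

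## 7. Challenges

### 7.1. The exact threshold

The largest threshold that describes all rows with $n$ integer variables lies between $\exp(-O(n\log n))$ and $\exp(-\Omega(n))$. We do not know whether the logarithm is needed. In our proof it enters only through the Box Lemma.

### 7.2. Merit near 1

We have not determined how $\gamma(n,\mu)$ depends on $1-\mu$ as $\mu\to1$. Theorem 5 pays one factor $1/(1-\mu)$ to bring $jf$ near an integer, and a second for the steep slopes. Are both necessary?

### 7.3. More rows

Our theorems concern one row. The Completion Lemma uses the fact that two slopes cut the cylinder into a grid of cells. Is there a substitute that gives facets of large merit, with the same trade-off, for several rows?

## Appendix – Proof of the Box Lemma

All constants implied by $O(\cdot)$ are absolute.

The *type* of $z\in Z$ is the integer vector $\ell$ with $2^{\ell_i}\le z_i+1<2^{\ell_i+1}$. Put $V(\ell)=\prod_i2^{\ell_i}$. At most $V(\ell)$ points of $Z$ have type $\ell$. If the type occurs, then $Z$ contains the box
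$$Q(\ell)=\{z\in\mathbb Z^m:0\le z_i<2^{\ell_i}\},$$
which has $V(\ell)$ points. For an integer $k\ge0$, let $T_k$ be the set of occurring types with $V(\ell)\ge2^{-k}q$. We will prove that
$$\#T_k\le(m+k)^{O(m)}. \tag{A1}$$

This is enough. The number of points of $Z$ whose type is outside $T_{k_0}$ is at most
$$q\sum_{k>k_0}2^{1-k}(m+k)^{O(m)} .$$
For a suitable $k_0=O(m\log m)$ this is less than $512^{-m}q$. So $T_{k_0}$ contains some $\ell$, and the top corner of $Q(\ell)$ is the required point.

*Step 1: Two types are separated by a character.* Let $\ell\ne\ell'$ be occurring types, and put $\beta_i=2^{\max(\ell_i,\ell_i')}$. We claim that some residue $j$ satisfies
$$\beta_i\|jv_i\|\le8m\ \text{ for all }i,\qquad \beta_i\|jv_i\|\ge\frac1{8m}\ \text{ for some }i\text{ with }\ell_i\ne\ell_i'. \tag{A2}$$

Where $\ell_i=\ell_i'$, put $b_i=\beta_i$ and $a_i=0$. Elsewhere put $b_i=\beta_i/2$ and $a_i=\pm\beta_i/2$, with the sign of $\ell_i-\ell_i'$. Let $A$ be as in the Smoothing Lemma, and let $x=\sum a_iv_i$.

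If $0\le z_i,z_i'<b_i$ for all $i$, then the vector $a+z-z'$ is nonzero. Its positive part lies in $Q(\ell)$ and its negative part lies in $Q(\ell')$. These are distinct points of $Z$, so $\sum(a_i+z_i-z_i')v_i\ne0$. Hence $A\cap(A+x)=\emptyset$.

The random $j$ of the Smoothing Lemma therefore has $\mathbb E|1-\mathbf e(jx)|\ge1$. The event $\sum b_i\|jv_i\|>4m$ has probability at most $1/4$, so it contributes at most $1/2$ to this expectation. Some $j$ outside the event thus has $|1-\mathbf e(jx)|\ge1/2$, and so $\|jx\|\ge1/14$. Since $\beta_i\le2b_i$ and $\|jx\|\le\sum|a_i|\,\|jv_i\|$, this $j$ satisfies (A2).

*Step 2: A large box has few nearly constant characters.* For $\ell\in T_k$ and $R>0$, put
$$Y(\ell,R)=\{j\bmod q:\ 2^{\ell_i}\|jv_i\|\le R\text{ for all }i\}.$$
If $j\in Y(\ell,1/(6m))$, then the mean of $\mathbf e(jx)$ over the image of $Q(\ell)$ has real part at least $1/2$. By Parseval's identity, the squared moduli of these means, over all $j$, sum to $q/V(\ell)\le2^k$. So $Y(\ell,1/(6m))$ has at most $2^{k+2}$ elements.

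For $R\ge1$, divide $[-R,R]$ into at most $13Rm$ intervals of length at most $1/(6m)$. Represent each $jv_i$ in $(-1/2,1/2]$, multiply it by $2^{\ell_i}$, and record the interval in which it falls. Two elements of $Y(\ell,R)$ with the same record differ by an element of $Y(\ell,1/(6m))$. Hence
$$\#Y(\ell,R)\le2^{k+2}(13Rm)^m. \tag{A3}$$

*Step 3: These characters have few scales.* Say that $\ell\in T_k$ *marks* the pair $(i,h)$, with $h$ an integer, if some $j\in Y(\ell,8m)$ has
$$1/(8m)\le2^h\|jv_i\|\le8m .$$
Fix $i$, and suppose that $\ell$ marks $s\ge1$ values of $h$ that are spaced at least $\log_2(192m^2)$ apart. The corresponding numbers $\|j_1v_i\|,\dots,\|j_sv_i\|$ are positive and, taken in order, decrease by a factor of at least 3 at each step. No nonempty signed sum of them is an integer.

So the $2^s$ subset sums of $j_1,\dots,j_s$ are distinct modulo $q$. They lie in $Y(\ell,8ms)$, and (A3) gives
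$$2^s\le2^{k+2}(104m^2s)^m .$$
Thus $s=O(k+m\log m)$. Allowing for the spacing and for the $m$ choices of $i$, each $\ell\in T_k$ marks at most $N$ pairs, for an integer $N=(m+k)^{O(1)}$.

*Step 4: Counting types.* The sunflower lemma [20] states that any family of more than $m!\,(p-1)^m$ sets of size $m$ contains $p$ sets whose pairwise intersections are all equal. Regard a type $\ell$ as the set of pairs $(i,\ell_i)$. If $\#T_k>m!\,(2N+1)^m$, we obtain $p=2N+2$ types in $T_k$ whose values in each coordinate are either all equal or all different.

Apply (A2) to two of these types, and name them so that $\ell_i<\ell_i'$ in the coordinate that (A2) provides. Then $\ell$ marks $(i,\ell_i')$, and this pair identifies $\ell'$ among the $p$ types. Therefore $\binom p2\le pN$, which is false for $p=2N+2$. This proves (A1) and the lemma. ∎

## References

[1] Gomory, R.E.: Some polyhedra related to combinatorial problems. Linear Algebra Appl. **2**, 451–558 (1969)

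[2] Gomory, R.E., Johnson, E.L.: Some continuous functions related to corner polyhedra, I and II. Math. Program. **3**, 23–85 and 359–389 (1972)

[3] Gomory, R.E., Johnson, E.L.: T-space and cutting planes. Math. Program. **96**, 341–375 (2003)

[4] Gomory, R.E., Johnson, E.L., Evans, L.: Corner polyhedra and their connection with cutting planes. Math. Program. **96**, 321–339 (2003)

[5] Hong, C.Y., Köppe, M., Zhou, Y.: Equivariant perturbation in Gomory and Johnson's infinite group problem. V. Software for the continuous and discontinuous 1-row case. arXiv:1609.04982

[6] Basu, A., Conforti, M., Di Summa, M., Zambelli, G.: Optimal cutting planes from the group relaxations. arXiv:1710.07672

[7] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)

[8] Basu, A., Bonami, P., Cornuéjols, G., Margot, F.: On the relative strength of split, triangle and quadrilateral cuts. arXiv:1701.06536

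[9] Averkov, G., Basu, A., Paat, J.: Approximation of corner polyhedra with families of intersection cuts. arXiv:1705.02015

[10] Basu, A., Hildebrand, R., Molinaro, M.: Minimal cut-generating functions are nearly extreme. arXiv:1701.06698

[11] Köppe, M., Zhou, Y.: All cyclic group facets inject. arXiv:1807.09758

[12] Dey, S.S., Richard, J.-P.P.: Relations between facets of low- and high-dimensional group problems. Math. Program. **123**, 285–313 (2010)

[13] Basu, A., Hildebrand, R., Köppe, M.: Light on the infinite group relaxation. arXiv:1410.8584

[14] Alon, N., Roichman, Y.: Random Cayley graphs and expanders. Random Structures Algorithms **5**, 271–284 (1994)

[15] Fröberg, R., Gottlieb, C., Häggkvist, R.: On numerical semigroups. Semigroup Forum **35**, 63–83 (1987)

[16] Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)

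[17] Mendel, M., Naor, A.: Ramsey partitions and proximity data structures. J. Eur. Math. Soc. **9**, 253–275 (2007)

[18] Kneser, M.: Summenmengen in lokalkompakten abelschen Gruppen. Math. Z. **66**, 88–110 (1956)

[19] Shapira, U., Weiss, B.: Stable lattices and the diagonal group. J. Eur. Math. Soc. **18**, 1753–1767 (2016)

[20] Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. **35**, 85–90 (1960)
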